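# Capacity of Data Interpolating Prediction: The Number of Views as a Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Interpolating Prediction (DIP) classifies an input by averaging a base model over $S$ randomly mixed views of it. Experiments suggest that a small $S$ prevents overfitting, but the known Rademacher bound does not involve $S$ and requires a base model of small complexity. We show that $S$ and the augmentation alone control the capacity of such a classifier. For every augmentation and every sample of size $n$, the Rademacher complexity over *all measurable* base models with a polynomial output range lies between $\Gamma_S/n$ and $\sqrt{\Gamma_S/n}$, up to logarithmic factors. Here $\Gamma_S$ is an effective dimension of the augmentation kernel at ridge $1/S$. For unbounded outputs this law fails, and we prove a tight replacement. For Beta mixing with fresh partners in dimension $d>2\alpha$, we locate the memorization threshold at $S=n^{\alpha/(d-\alpha)}$ and prove that DIP is Bayes consistent below it as $S\to\infty$.

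## 1 Introduction

Mixup (Zhang et al., 2018) trains a classifier on convex combinations of samples, and it can learn a wrong decision boundary (Guo et al., 2019; Chidambaram et al., 2022). Shimada et al. (2019) proposed DIP as a remedy: the mixing is made part of the classifier, whose output is averaged over $S$ mixed views before the loss is applied. Similar averaging occurs in test-time augmentation and in randomized smoothing (Cohen et al., 2019). Shimada et al. observed that the generalization gap tends to grow with $S$, and suggested that sampling variance acts as a regularizer.

Existing theory does not quantify this effect. Their Rademacher bound concerns $S=\infty$ and improves an assumed bound for the base class by at most a factor $\sqrt2$. Bounds for group averaging (Chen et al., 2020; Lyle et al., 2020) and for noisy networks (Fathollah Pour and Ashtiani, 2022) also rest on the complexity of the model. Dao et al. (2019) obtain a variance penalty from a second-order approximation. The closest work is Zhai et al. (2024), who use the same kernel as we do and obtain bounds free of model complexity, for least squares under an explicit kernel-norm constraint. Classification supplies no such constraint. A bounded loss allows a model to take huge values on rare views, and to have huge variance on examples of its own choosing.

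We show that the kernel nevertheless governs classification, with $1/S$ as the ridge parameter. Our main theorem gives upper and lower bounds for every augmentation, with no smoothness, invariance or architectural assumption. The only restriction on the base model is a bound on its output, which enters logarithmically. We also determine the worst case when that bound is removed. Finally, we apply the theorem to Beta mixing and find a range of $S$ in which DIP avoids both the bias of Mixup and overfitting.

## 2 Proposed Analysis

### 2.1 Prediction with $S$ Views

Let $(x_1,y_1),\dots,(x_n,y_n)$ be a sample with labels $y_i\in\{\pm1\}$. An *augmentation* assigns to each input $x$ a distribution $P_x$ on a measurable space $\mathcal Z$ of views. In DIP, $P_x$ is the law of $\lambda x+(1-\lambda)x'$ for a random weight $\lambda$ and a random partner $x'$. For a base model $h:\mathcal Z\to\mathbb R$ and independent views $z_1,\dots,z_S\sim P_x$, put

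$$\bar h(x)=\frac1S\sum_{j=1}^S h(z_j).$$

For a loss $\phi$, the empirical and population risks are

$$\widehat L_S(h)=\frac1n\sum_{i=1}^n\mathbb E\,\phi(y_i\bar h(x_i)),\qquad L_S(h)=\mathbb E\,\phi(y\bar h(x)).$$

The first is the training objective $\widehat L_{\mathrm{upper},S}$ of Shimada et al. Let $\mathcal H_B$ be the set of all measurable $h$ with $|h|\le B$, and let $\mathcal H_\infty$ be the set of all measurable $h$.

We write $P_i=P_{x_i}$ and $P_if=\int f\,dP_i$, and we let $p_i$ be the density of $P_i$ with respect to a common dominating measure. The constants $C,c>0$ are absolute unless stated otherwise. As usual, suprema are assumed measurable.

### 2.2 Effective Dimension

For a nonempty $A\subset[n]$, define

$$q_A=\sum_{k\in A}p_k,\qquad K_A(i,j)=\int\frac{p_ip_j}{q_A}\quad(i,j\in A).$$

The entry $K_A(i,j)$ is the probability that a view of $x_i$ is attributed to $x_j$ when its source is drawn from the posterior on $A$. The matrix $K_A$ is positive semidefinite and stochastic. It is an empirical version of the augmentation kernel of Zhai et al. (2024); see also HaoChen et al. (2021). We define

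$$d_S(A)=\operatorname{tr}\big[SK_A(I+SK_A)^{-1}\big],\qquad \Gamma_S=\max_{A\subset[n]}d_S(A).$$

Thus $d_S(A)$ is the effective dimension of kernel ridge regression (Caponnetto and De Vito, 2007) at ridge $1/S$. It is a soft count of the eigenvalues above $1/S$. The quantity $\Gamma_S$ does not depend on the labels, increases with $S$, and lies in $[1/2,n]$.

### 2.3 Generalization Bound via Rademacher Complexity

With independent uniform signs $\varepsilon_i$, let

$$\widehat{\mathfrak R}_n(\mathcal H)=\mathbb E_\varepsilon\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\varepsilon_i\,\mathbb E\,\phi(y_i\bar h(x_i)).$$

**Proposition 1** (Mohri et al., 2018, Theorem 3.3). *Suppose that the sample is i.i.d., the augmentation is independent of it, and $0\le\phi\le1$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$L_S(h)\le\widehat L_S(h)+2\widehat{\mathfrak R}_n(\mathcal H)+3\sqrt{\frac{\log(2/\delta)}{2n}}.$$

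Our main result bounds this complexity from both sides.

**Theorem 1.** *Let $\phi:\mathbb R\to[0,1]$ be nonincreasing and $\rho$-Lipschitz. For every augmentation, every sample, every $S\ge1$ and every $B>0$,*

$$\widehat{\mathfrak R}_n(\mathcal H_B)\le C\log(e+\rho B)\,\log^{5/2}(enS)\,\sqrt{\frac{\Gamma_S}{n}}.\tag{1}$$

*Suppose also that $B\ge S\sqrt n$ and that $|\phi(u)-\phi(0)+au|\le bu^2$ for some $a,b>0$ and all $u$. Then*

$$\widehat{\mathfrak R}_n(\mathcal H_B)\ge\frac a2\min\Big\{1,\frac a{2b}\Big\}\frac{\Gamma_S}{n}.\tag{2}$$

The proof is in Appendix A. When both bounds apply and $S$ and $B$ are polynomial in $n$, the complexity is polynomially small if and only if $\Gamma_S/n$ is. Neither power of $\Gamma_S/n$ can be improved (Appendix D).

The lower bound reflects actual overfitting. For the sigmoid loss $\phi(u)=1/(1+e^u)$ and coin-flip labels, $L_S\equiv1/2$. The expectation of $1/2-\inf_h\widehat L_S(h)$ over the labels is then exactly $\widehat{\mathfrak R}_n(\mathcal H_B)$.

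The upper bound also covers two common variants.

- If $h$ takes values in a grid $\tau\mathbb Z$, as with hard votes, then $\bar h\in(\tau/S)\mathbb Z$. On this set the 0–1 loss agrees with an $(S/\tau)$-Lipschitz loss, so (1) holds for the misclassification rate itself.
- For $M$ classes and the pairwise loss $\sum_{k\ne y}\phi(\bar h_y-\bar h_k)$, (1) holds with an extra factor $M^{3/2}$.

### 2.4 Bounded or Unbounded Outputs

An unbounded model can imitate max-pooling by giving the views exponentially growing scores. Its capacity is still at most linear in $S$. Let $D=\int\max_ip_i$. The ratio $D/n$ is the best accuracy with which the source of one view can be guessed, and $\log D$ is the maximal leakage (Issa et al., 2020).

**Theorem 2.** *For every nonincreasing $\phi:\mathbb R\to[0,1]$, including the 0–1 loss, and for every augmentation and sample,*

$$\widehat{\mathfrak R}_n(\mathcal H_\infty)\le C\sqrt{SD/n}.$$

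*Moreover, let $P_x$ be uniform on $[0,x]$ for $x\in[1,2]$. Every sample then has $D\le2$ and $\Gamma_S\le C\sqrt S\log(en)$. Yet there are $\lfloor S/4\rfloor$ inputs such that, for every labeling $y$, some $h\in\mathcal H_\infty$ satisfies $\Pr(y_i\bar h(x_i)\ge1)\ge1-e^{-2}$ for all $i$.*

The proof is in Appendix B. Repeating these inputs gives complexity of order $\sqrt{S/n}$ for the 0–1 loss, so the first bound is tight. The example also shows that the dependence on $B$ in (1) cannot be removed.

## 3 Results on Beta Mixing

Let the input distribution have a density bounded above and away from zero on a convex body $\Omega\subset\mathbb R^d$, and zero outside it. The conditional law of the label is arbitrary. Each view uses a fresh partner from the input distribution and a weight $\lambda\sim\mathrm{Beta}(\alpha+1,\alpha)$, the law used by Shimada et al. In this section, constants may depend on $\alpha$, $\Omega$ and the density bounds.

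**Theorem 3.** *Let $0<\alpha<d/2$, and put $\beta=\alpha/(d-\alpha)$ and $\kappa=1/(1+(\alpha+1)\beta)$. For i.i.d. samples, the following hold.*

*(a) Generalization:* $\ \mathbb E\,\Gamma_S/n\le C(S/n^\beta)^\kappa$.

*(b) Memorization:*

$$\mathbb E\max_{y\in\{\pm1\}^n}\ \inf_{h\in\mathcal H_{nS}}\frac1n\sum_{i=1}^n\Pr\big(y_i\bar h(x_i)<1\big)\le C(n^\beta/S)^{1-\alpha/d}.$$

*(c) Consistency: Let $S_n\to\infty$ with $S_n\le n^{\beta'}$ for some $\beta'<\beta$, and let $B_n\to\infty$ with $\log B_n=n^{o(1)}$. Let $h_n$ minimize the logistic objective $\widehat L_{S_n}$ over $\mathcal H_{B_n}$ to within $1/n$. Then the expected misclassification rate of its $S_n$-view prediction converges to the Bayes error.*

The proof is in Appendix C. For $S=n^s$, the threshold is therefore exactly $s=\beta$. Below it, all models with polynomially bounded outputs generalize. Above it, such models can fit every labeling.

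**Remarks:** The original DIP draws partners from the training inputs. Theorem 1 still applies, although Proposition 1 does not. If the inputs are distinct and no three are collinear, then

$$K_{[n]}=C_\lambda I+(1-C_\lambda)\frac{\mathbf 1\mathbf 1^\top}{n},\qquad C_\lambda=\frac{\alpha+1}{2\alpha+1},$$

where $C_\lambda$ is the constant in the bound of Shimada et al. Hence $d_S([n])$ increases with $S$ and decreases with $\alpha$, which agrees with both trends in their experiments. It is of order $n$, however, so with these partners mixing alone cannot prevent memorization.

Smoother augmentations give much smaller capacity. For Gaussian noise of fixed variance on a fixed bounded subset of $\mathbb R^d$, we have $\Gamma_S=O(\log^d(eS))$. The gap is then $\widetilde O(n^{-1/2})$ for every polynomial $S$ and $B$. This is specific to averaging the outputs. The mean of the views locates the input to within $O(S^{-1/2})$, so an arbitrary function of the views can memorize order $S^{d/2}$ points. Both kernel calculations are in Appendix D.

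## 4 Conclusion

We showed that the number of averaged views acts as an inverse ridge parameter in classification, for every augmentation and for arbitrary measurable base models. This gives a precise form to the regularization effect suggested by Shimada et al., and it yields a sharp threshold and a consistency theorem for Beta mixing. Our bounds use the same $S$ for training and testing, and the logarithmic factors are not optimized. In high dimension the threshold $n^{\alpha/(d-\alpha)}$ is small, so guarantees there must also use the structure of the model.

## A Proof of Theorem 1

We expand the loss in Fourier modes, in the spirit of Barron (1993). Each mode has the form $(P_ig)^S$ with $|g|\le1$, and it is negligible unless $g$ has variance about $1/S$ or less under $P_i$. This recovers the variance constraint that the loss does not impose. The set of examples on which the constraint holds depends on $g$, and we encode it one scale at a time.

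**Definition 1.** A set $U\subset\mathbb R^A$ *$\gamma$-shatters* $A'\subset A$ if there are numbers $r_i$ such that, for every $\sigma\in\{\pm1\}^{A'}$, some $u\in U$ satisfies $\sigma_i(u_i-r_i)\ge\gamma$ for all $i\in A'$. The largest size of such a set is $\mathrm{fat}_\gamma(U)$. We write $N(U,\eta)$ for the covering number in the maximum norm.

**Lemma 1** (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8). *For $U\subset[-1,1]^m$ and $0<\eta\le1$,*

$$\log N(U,\eta)\le C\big(1+\mathrm{fat}_{\eta/4}(U)\big)\log^2(em/\eta).$$

### A.1 Functions of Small Variance

**Lemma 2.** *Let $U(A,v)$ consist of the vectors $(P_if)_{i\in A}$, where $f:\mathcal Z\to[-1,1]$ satisfies $\operatorname{Var}_{P_i}f\le v$ for all $i\in A$. Then*

$$\mathrm{fat}_\gamma(U(A,v))\le\Gamma_S\Big(2+\frac v{S\gamma^2}\Big).$$

*Proof.* Let $A'$ be shattered, and put $m=|A'|$ and $K=K_{A'}$. The set $U(A,v)$ is convex and symmetric. Taking half the difference of the vectors for $\sigma$ and $-\sigma$, we may assume that $r_i=0$.

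The convex hull of the resulting $2^m$ vectors, restricted to $A'$, has support function at least $\gamma\|\cdot\|_1$. It therefore contains $[-\gamma,\gamma]^m$. So for every $\sigma$ there is an $f$ with $P_if=\gamma\sigma_i$ and $P_if^2\le\gamma^2+v$ for all $i\in A'$.

For any $w\in\mathbb R^{A'}$, the Cauchy–Schwarz inequality gives

$$\gamma^2(w^\top\sigma)^2=\Big(\int f\sum_iw_ip_i\Big)^2\le(w^\top Kw)\int f^2q_{A'}\le(w^\top Kw)\,m(\gamma^2+v).$$

Since this holds for all $\sigma$, the matrix $K$ is invertible. Taking $w=K^{-1}\sigma$ gives $\sigma^\top K^{-1}\sigma\le m(1+v/\gamma^2)$. Averaging over $\sigma$ gives the same bound for $\operatorname{tr}K^{-1}$.

Let $\kappa_1,\dots,\kappa_m$ be the eigenvalues of $K$. By convexity,

$$\Gamma_S\ge d_S(A')=\sum_k\frac S{S+\kappa_k^{-1}}\ge\frac{mS}{S+1+v/\gamma^2}.$$

Rearranging proves the lemma. ∎

For $0<t\le1$, let $W(A,t)$ consist of the vectors $(P_ig)_{i\in A}$, where $g:\mathcal Z\to\mathbb C$ satisfies $|g|\le1$ and $1-|P_ig|\le t$ for all $i\in A$. The real and imaginary parts of such a $g$ have variance at most $1-|P_ig|^2\le2t$ under $P_i$. Applying Lemmas 1 and 2 to each part, and using $\Gamma_S\ge1/2$, we obtain

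$$\log N(W(A,t),\eta)\le C\,\Gamma_S\Big(1+\frac t{S\eta^2}\Big)\log^2(en/\eta).\tag{3}$$

We may take the cover elements to have coordinates in the unit disc, since projection onto the disc does not increase distances.

### A.2 Covering the Fourier Modes

**Lemma 3.** *Put $\Lambda=\log(enS)$. With the supremum over all measurable $g:\mathcal Z\to\mathbb C$ satisfying $|g|\le1$,*

$$\mathbb E_\varepsilon\sup_g\Big|\sum_{i=1}^n\varepsilon_i(P_ig)^S\Big|\le C\Lambda^{5/2}\sqrt{n\Gamma_S}.$$

*Proof.* Let $V$ be the set of vectors $((P_ig)^S)_{i\le n}$, and fix $\zeta\in[1/n,1]$. We first bound $N(V,\zeta)$.

Put $t_l=2^{-l}$ and $\tau=4\log(e/\zeta)/S$. Let $J\ge0$ be the least integer with $t_J\le\tau$. For $l<J$ we have $t_l>4/S$, so $J\le\log_2S$. For each $(A,t,\eta)$, fix in advance a cover satisfying (3).

Given $g$, put $u_i=P_ig$. We construct sets $[n]=A_0\supset A_1\supset\dots\supset A_J$ such that

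$$1-|u_i|\le t_l\ \ \text{for } i\in A_l,\qquad 1-|u_i|>t_l/2\ \ \text{for } i\notin A_l.\tag{4}$$

This holds for $l=0$. Given $A_l$ with $l<J$, choose $\tilde u$ from the cover of $W(A_l,t_l)$ at accuracy $t_l/8$, approximating $u$ on $A_l$. Set

$$A_{l+1}=\{i\in A_l:\ 1-|\tilde u_i|\le3t_l/8\}.$$

Retained indices satisfy $1-|u_i|\le t_l/2$, and removed indices satisfy $1-|u_i|>t_l/4$. So (4) holds for $l+1$.

The set $A_{l+1}$ is determined by $A_l$ and $\tilde u$. Since $St_l>4$, (3) shows that there are at most $\exp(C\Gamma_S\Lambda^2)$ choices at each step.

Finally, choose $\tilde u$ from the cover of $W(A_J,t_J)$ at accuracy $\zeta/S$. Since $t_J\le\tau$, there are at most $\exp(C\Gamma_S\Lambda^3/\zeta^2)$ choices. For $i\in A_J$ we have $|u_i^S-\tilde u_i^S|\le\zeta$. If $i\notin A_J$, then $J\ge1$ and $t_J>\tau/2$, so (4) gives

$$|u_i|^S\le e^{-St_J/2}\le e^{-S\tau/4}\le\zeta.$$

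Thus the vector equal to $\tilde u_i^S$ on $A_J$ and to zero elsewhere approximates $(u_i^S)_i$ within $\zeta$. Multiplying the numbers of choices gives

$$\log N(V,\zeta)\le C\Gamma_S\Lambda^3/\zeta^2.$$

Dudley's entropy integral, applied to the real and imaginary parts, bounds the expectation in the lemma by

$$C\Big(1+\sqrt n\int_{1/n}^1\sqrt{\log N(V,\zeta)}\,d\zeta\Big)\le C\Lambda^{5/2}\sqrt{n\Gamma_S}.\qquad∎$$

### A.3 Upper Bound

Extend $\phi|_{[-B,B]}$ by reflection to a continuous function of period $4B$. It is $\rho$-Lipschitz and has variation at most $2$ per period. Let $c_k$ be its Fourier coefficient at frequency $\theta_k=\pi k/(2B)$.

We have $|c_0|\le1$. Integration by parts gives $|c_k|\le1/(\pi|k|)$ for $k\ne0$, and Parseval's identity gives $\sum_kk^2|c_k|^2\le2\rho B/\pi^2$. By Cauchy–Schwarz, the terms with $|k|>\lceil\rho B\rceil$ contribute at most $1$ to $\sum_k|c_k|$. Hence

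$$\sum_k|c_k|\le C\log(e+\rho B).$$

For $h\in\mathcal H_B$ we have $|\bar h|\le B$. Independence of the views then gives

$$\mathbb E\,\phi(y_i\bar h(x_i))=\sum_kc_k\big(P_i\,e^{\mathrm i\theta_ky_ih/S}\big)^S.$$

Split the sample by label. Within one class, the function $e^{\mathrm i\theta_ky_ih/S}$ does not depend on $i$. The value of $\Gamma_S$ for a subsample is at most that for the whole sample. Applying Lemma 3 to each class and summing over $k$ proves (1).

For $M$ classes of sizes $n_y$, apply the same argument on class $y$ to each of the $M-1$ differences $h_y-h_k$. The factor $M^{3/2}$ follows from $\sum_y\sqrt{n_y}\le\sqrt{Mn}$.

### A.4 Lower Bound

Choose $A$ with $d_S(A)=\Gamma_S$, and write $K=K_A$. For $i\in A$, put $\sigma_i=-\varepsilon_iy_i$. Define

$$w=(I+SK)^{-1}\sigma,\qquad f=\frac{S\sum_{j\in A}w_jp_j}{q_A},$$

with $f=0$ where $q_A=0$. Then $|f|\le S\|w\|_2\le S\sqrt n\le B$. Also $P_if=S(Kw)_i$ for $i\in A$, and $\sum_{i\in A}P_if^2=S^2w^\top Kw$.

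Put $G=\sigma^\top SK(I+SK)^{-1}\sigma$. Since $\mathbb E\bar f(x_i)^2\le(P_if)^2+P_if^2/S$, we have

$$\sum_{i\in A}\sigma_iP_if=G,\qquad\sum_{i\in A}\mathbb E\bar f(x_i)^2\le S^2w^\top K^2w+Sw^\top Kw=G.$$

Take $h=tf$ with $t=\min\{1,a/(2b)\}$. The assumption on $\phi$ gives

$$\sum_{i\in A}\varepsilon_i\,\mathbb E\,\phi(y_i\bar h(x_i))\ge\phi(0)\sum_{i\in A}\varepsilon_i+(at-bt^2)G\ge\phi(0)\sum_{i\in A}\varepsilon_i+\frac{at}2G.$$

Terms with $i\notin A$ have mean zero, because $h$ does not depend on their signs. Since $\mathbb E_\varepsilon G=d_S(A)$, this proves (2). ∎

## B Proof of Theorem 2

We generate the views of all examples by rejection sampling from one shared sequence, a coupling familiar from Kleinberg and Tardos (2002). Let $Z_1,Z_2,\dots$ be i.i.d. with density $\max_jp_j/D$, and let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Example $i$ accepts $Z_k$ if

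$$U_k\le p_i(Z_k)\big/\max_jp_j(Z_k).$$

Acceptance has probability $1/D$, and the first $S$ accepted points are i.i.d. from $P_i$. Use them as the views of $x_i$. If $T_i$ is the index of the last one, then

$$\mathbb ET_i^2=SD(D-1)+S^2D^2\le2S^2D^2.$$

Let $I_0=\{i:T_i\le SD\}$, and let $I_l=\{i:2^{l-1}SD<T_i\le2^lSD\}$ for $l\ge1$. Markov's inequality gives $\mathbb E|I_l|\le8n4^{-l}$.

Move the expectation over the shared sequence outside the supremum, which can only increase the complexity. Condition on the sequence. For $i\in I_l$ we can write

$$y_i\bar h(x_i)=\langle w,\xi_i\rangle,\qquad w=(h(Z_k))_{k\le2^lSD},$$

where $\xi_i$ does not depend on $h$.

We have $\phi(u)=\int_0^1\mathbf 1\{\phi(u)>s\}\,ds$, and each level set is empty, a half-line or all of $\mathbb R$. The loss is therefore an average of indicators of affine halfspaces, a class of VC dimension at most $2^lSD+1$. A class of VC dimension $v$ has expected Rademacher sum at most $C\sqrt{mv}$ on $m$ points, by Dudley's integral and the packing bound of Haussler (1995). Hence

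$$n\,\widehat{\mathfrak R}_n(\mathcal H_\infty)\le C\sum_{l\ge0}\sqrt{\mathbb E|I_l|\;2^lSD}\le C\sqrt{nSD}.$$

For the example, we use the following consequence of Weyl's eigenvalue inequality. If $F,E\succeq0$, then

$$K_A\preceq F+E\quad\Longrightarrow\quad d_S(A)\le\operatorname{rank}F+S\operatorname{tr}E.\tag{5}$$

All the densities are at most $1$ and are supported in $[0,2]$, so $D\le2$. Order the inputs in $A$ decreasingly. Then $q_A\ge k/2$ on the support of the $k$-th density $p_k$.

Write $p_k=\tilde p_k+e_k$, where $\tilde p_k$ is $p_k$ cut off at the last multiple of $S^{-1/2}$ in its support. The functions $\tilde p_k$ span a space of dimension at most $2\sqrt S+1$, and

$$\int e_k^2/q_A\le\frac2{k\sqrt S}.$$

Apply (5) with $F$ and $E$ equal to twice the Gram matrices of the $\tilde p_k/\sqrt{q_A}$ and the $e_k/\sqrt{q_A}$. This gives $\Gamma_S\le C\sqrt S\log(en)$.

Finally, let $m=\lfloor S/4\rfloor\ge1$ and $x_i=1+i/m$ for $0\le i\le m$. Given labels $y_1,\dots,y_m$, set $h=0$ on $[0,1]$ and $h=y_i(2S)^i$ on $(x_{i-1},x_i]$. With probability at least $1-e^{-S/(2m)}\ge1-e^{-2}$, some view of $x_i$ falls in $(x_{i-1},x_i]$. In that case

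$$S\,y_i\bar h(x_i)\ge(2S)^i-(S-1)(2S)^{i-1}\ge S.\qquad∎$$

## C Proof of Theorem 3

Let $\Delta$ be the diameter of $\Omega$, and let $\delta(x)$ be the distance from $x$ to its boundary.

**Density of a view.** For distinct interior points $x,z$, let $g$ be the least $t\in(0,1]$ with $x+(z-x)/t\in\Omega$. The variable $1-\lambda$ has density proportional to $t^{\alpha-1}(1-t)^\alpha$. By convexity and the density bounds,

$$p_x(z)\asymp\int_g^1t^{\alpha-1-d}(1-t)^\alpha\,dt\asymp g^{\alpha-d}(1-g)^{\alpha+1}.$$

Clearly $g\ge|z-x|/\Delta$. We also have

$$\frac{\delta(z)}{2\Delta}\le1-g\le\frac{\delta(z)}{\delta(x)}.$$

For the left inequality, take $1-t=\delta(z)/(2\Delta)$. The point $x+(z-x)/t$ is then within $\delta(z)$ of $z$, so it lies in $\Omega$. For the right inequality, write $z=(1-g)x+gx'$ with $x'\in\Omega$. By convexity, $\Omega$ contains the ball of radius $(1-g)\delta(x)$ about $z$.

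Consequently,

$$c\,\delta(z)^{\alpha+1}\le p_x(z)\le C|z-x|^{\alpha-d}\min\Big\{1,\Big(\frac{\delta(z)}{\delta(x)}\Big)^{\alpha+1}\Big\}.\tag{6}$$

**(a)** Fix $i\in A$, and put $m=|A|\,\delta(x_i)^{\alpha+1}$. By (6),

$$\frac{p_i(z)}{q_A(z)}\le\min\Big\{1,\frac{C|z-x_i|^{\alpha-d}}m\Big\}.$$

It follows that

$$K_A(i,i)\le C\int_{\mathbb R^d}|w|^{\alpha-d}\min\Big\{1,\frac{|w|^{\alpha-d}}m\Big\}\,dw\le Cm^{-\beta}.$$

For the last step, split the integral at $|w|=m^{-1/(d-\alpha)}$. The outer part converges because $2\alpha<d$.

The matrix $SK_A(I+SK_A)^{-1}$ is dominated by both $I$ and $SK_A$, so $d_S(A)\le\sum_{i\in A}\min\{1,SK_A(i,i)\}$. Since $\beta<1$, for every $r>0$ we obtain

$$\Gamma_S\le\#\{i:\delta(x_i)<r\}+CSn^{1-\beta}r^{-(\alpha+1)\beta}.$$

The first term has expectation at most $Cnr$, because $\Omega$ is convex. Choosing $r=(S/n^\beta)^\kappa$ proves (a).

**(b)** Put $r=(nS)^{-1/d}$, and let $Q_j$ be the ball of radius $r$ about $x_j$. Define $h=S\sum_jy_j\mathbf 1_{Q_j}\in\mathcal H_{nS}$. Let $N_{ij}$ count the views of $x_i$ in $Q_j$. For every labeling,

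$$y_i\bar h(x_i)\ge N_{ii}-\sum_{j\ne i}N_{ij}.$$

A view of $x_i$ falls in $Q_i$ whenever $1-\lambda\le r/\Delta$. So, given the inputs, $N_{ii}$ is binomial with mean at least $m=cSr^\alpha$. Chebyshev's inequality gives $\Pr(N_{ii}\le m/2)\le4/m$.

For $j\ne i$, the input $x_j$ is independent of the views of $x_i$. Hence $\mathbb E\sum_{j\ne i}N_{ij}\le CnSr^d=C$, and this sum reaches $m/2$ with probability at most $C/m$.

Outside these two events, which do not depend on the labels, the difference of counts is a positive integer. The failure probability is at most $C/(Sr^\alpha)=C(n^\beta/S)^{1-\alpha/d}$.

**(c)** Let $\ell(u)=\log(1+e^{-u})$, and let $L^*$ be the infimum of the logistic risk over all measurable predictors on $\Omega$. Fix $\eta>0$. Since $\ell$ is 1-Lipschitz and polynomials are dense in $L^1(\Omega)$, some polynomial $f$ has logistic risk at most $L^*+\eta$.

The map $h\mapsto(x\mapsto P_xh)$ sends a homogeneous polynomial $h$ of degree $k$ to $\mathbb E[\lambda^k]\,h$ plus terms of lower degree. It is therefore invertible on polynomials, and $f(x)=P_xh^*$ for some polynomial $h^*$. All views lie in $\Omega$, where $h^*$ is bounded. Thus $h^*\in\mathcal H_{B_n}$ for large $n$, and its logistic $S_n$-view risk is at most

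$$L^*+\eta+\frac{\sup_\Omega|h^*|}{\sqrt{S_n}}.$$

Fix $M>0$, and let $[u]_M$ denote clipping to $[-M,M]$. Then $\ell([u]_M)\le\ell(u)+e^{-M}$, and Theorem 1 applies to the loss $\ell([u]_M)/(M+1)$. By (1), part (a) and the assumptions on $S_n$ and $B_n$, its expected Rademacher complexity tends to zero.

Symmetrization and comparison of $h_n$ with $h^*$ now give

$$\limsup_{n\to\infty}\mathbb E\,\ell\big(y[\bar h_n(x)]_M\big)\le L^*+\eta+e^{-M}.$$

Clipping preserves the sign, and the randomness of the prediction is independent of $y$ given $x$. The excess misclassification rate of such a prediction is at most the square root of twice its excess logistic risk (Bartlett et al., 2006). Letting $\eta\to0$ and $M\to\infty$ completes the proof. ∎

## D Details of Examples

**Sharpness of Theorem 1.** Take the sigmoid loss. Suppose first that the view equals the input, and that $m$ distinct inputs are each repeated $n/m$ times. Then $\Gamma_S=mS/(S+1)$. Choosing $h=\pm1$ separately at each input gives complexity at least $c\sqrt{m/n}$. So the power in (1) is attained.

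Suppose next that the inputs are distinct, and that a view reveals its input with probability $r/S$ and is otherwise blank, where $n^{-1/2}\le r\le1$. Then $K_{[n]}\succeq(r/S)I$, so $\Gamma_S\ge nr/2$. With probability at least $1-r$ all views of an example are blank, and its prediction then does not depend on the example. The complexity is therefore at most $r+Cn^{-1/2}\le Cr$. So the power in (2) is attained.

**Partners from the training set.** Almost every view of $x_i$ with partner $x_j\ne x_i$ lies on no segment between training inputs other than $[x_i,x_j]$. At $\lambda x_i+(1-\lambda)x_j$, the densities of $P_i$ and $P_j$ are in the ratio $\lambda:(1-\lambda)$. Hence, for $i\ne j$,

$$K_{[n]}(i,j)=\frac{\mathbb E[1-\lambda]}n=\frac{1-C_\lambda}n.$$

The diagonal follows because each row sums to one.

**Gaussian noise.** Rescale so that $P_x=\mathcal N(x,I)$ and $|x|\le R$. Let $\bar x$ be the mean of the inputs in $A$. The inequality of arithmetic and geometric means gives $q_A\ge|A|e^{-R^2/2}p_{\bar x}$. Therefore

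$$K_A\preceq\frac{e^{R^2/2}}{|A|}\Big(e^{\langle x_i-\bar x,\,x_j-\bar x\rangle}\Big)_{i,j\in A}.$$

Each term of the exponential series is positive semidefinite. Splitting the series after degree $k$ and applying (5), we get

$$\Gamma_S\le\binom{d+k}{k}+Se^{R^2/2}\sum_{j>k}\frac{(4R^2)^j}{j!}.$$

Taking $k$ to be a sufficiently large multiple of $\log(eS)$, depending on $R$, gives $\Gamma_S=O(\log^d(eS))$.
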